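# Polylogarithmic Smoothed Regret in Budgeted Crowdsourcing using Random Walks on Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much work does a requester lose because she does not know the workers' costs? How much more does she lose by posting prices instead of running an auction? For $N$ workers with i.i.d. costs and a continuum of prices, the known worst-case bounds are polynomial in $N$, and a loss of order $\sqrt N$ is sometimes unavoidable. We show that, against the best fixed price, a slight perturbation of the budget removes this loss.

We design a posted price mechanism, BP-Walk, which observes only acceptances and rejections and never exceeds its budget. For **every** cost distribution, its regret averaged over any window of budgets of relative width $\delta$ is $O(\ln^4N/\delta)$. The benchmark ranges over all real prices and may be chosen in hindsight. No smoothness, gap or bound on the support is assumed. For regular distributions and most budgets, the mechanism comes within polylogarithmically many tasks of the optimal offline auction that knows the distribution. Lower bounds show that the averaging, a logarithmic loss, and a restriction such as regularity in the last statement are all necessary.

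**Keywords:** Crowdsourcing, posted prices, procurement auctions, regret minimization, smoothed analysis

## 1. INTRODUCTION

A requester in an online labor market has a budget $B$ and meets $N$ workers in sequence. She makes each one an offer and learns only whether it is accepted. Low offers use up the workers, and high offers use up the money. Singla and Krause [20] posed this as a problem of regret minimization and asked how close a mechanism can come to the best fixed price.

**The cost of learning the price.** Their mechanism BP-UCB treats a geometric grid of prices as the arms of a bandit. Its regret bound has a term that is logarithmic in $B$ and depends on the gaps between arms, and a discretization term that is linear in $B$. They propose refining the grid with $B$ so that the total becomes logarithmic. However, the number of arms and the gaps change with the grid, so this conclusion does not follow from their bound. In fact, some instances of their model force regret $\Omega(\sqrt N)$ on every mechanism. They leave open how to remove the discretization loss, how to learn the support of the costs, and how to handle workers of different skills.

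**Smoothed budgets.** In the hard instances just mentioned, the budget is tuned to the cost distribution with relative precision $1/\sqrt N$. A requester who does not know the distribution is unlikely to hold exactly this budget. We therefore let an adversary choose the distribution, and then perturb the budget slightly. The cost curve itself is not smoothed. It may have jumps at every scale, including scales that $N$ responses cannot resolve. Is the logarithmic behavior sought in [20] attainable in this generality?

### 1.1 Our Results

We show that it is, up to the power of the logarithm. Our mechanism, BP-Walk, takes only $N$ and $B$ as parameters and allows workers of different skills.

- For every distribution, if $\ln B$ is uniform on an interval of length $\delta\le1$, the expected regret is $O(\ln^4N/\delta)$ (Theorem 1). This also holds against the best fixed price in hindsight (Corollary 1), and when the budget is fixed and the market's wage level is perturbed instead (Corollary 3).
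- For regular distributions and most budgets, the loss against the Bayesian optimal offline auction is polylogarithmic (Corollary 2). Thus knowing the distribution, collecting bids and seeing all workers at once are together worth only polylogarithmically many tasks.
- Without any perturbation, the regret is $O(\ln^4N)$ whenever the cost curve is twice differentiable at the optimal price (Theorem 2).

Theorem 3 gives the accompanying lower bounds. To our knowledge, Theorem 1 is the first subpolynomial regret bound for budgeted procurement that holds uniformly over cost distributions and against a continuum of prices.

The proof does not try to estimate the cost curve. It shows that the loss of a suitable random walk on prices is bounded, up to a small error, by a *derivative with respect to the budget*. Averaging over budgets then leaves only boundary terms.

## 2. RELATED WORK

**Regret in budgeted procurement.** The closest work is [20]. Hu and Zhang [13] remove its need for a known price range, again with a bandit algorithm over discrete prices. Badanidiyuru, Kleinberg and Slivkins [4] obtain regret $\tilde O(N/B^{1/4})$ against the stronger benchmark of the best dynamic policy. Slivkins and Vaughan [21] ask whether the results in this line are optimal.

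**Pricing with limited supply.** In the selling problem with an unknown nonparametric demand curve, the rates in [2, 6, 9, 23] are of square-root order or worse. When the curve is *known* and smooth, Jasin [14] obtains logarithmic loss by correcting past deviations linearly. Wang and Wang [22] show that a logarithmic gap to the fluid benchmark is necessary there, and Theorem 3(b) is the procurement analogue. Our steering step borrows the linear correction of [14]. Like Chen and Gallego [9], it divides time between two rates of consumption.

**Budget feasible mechanisms.** Singer [19] introduced these mechanisms, and Anari, Goel and Nikzad [1] found the optimal ratio for large additive markets. Posted prices achieve constant competitive ratios online [3, 7, 8], and are nearly optimal in large additive markets with a known prior [5]. Budget-smoothed analysis is due to Rubinstein and Zhao [17, 18], who apply it to offline approximation ratios.

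**Random walks and root finding.** Badanidiyuru, Kleinberg and Singer [3] already use a Markov chain on prices, to obtain a constant ratio. Our chain is a biased-coin up-and-down design in the sense of [11, 12]. Running a chain in independent excursions is the regenerative method of simulation [10]. Lai and Robbins [15] show that finding the root of a smooth regression function has logarithmic cumulative squared error. Our new ingredients are the averaging inequality of Lemma 2, and a way to realize stationary averages almost exactly under hard limits on both workers and money.

## 3. PROBLEM STATEMENT

**The requester and workers.** There are $N\ge2$ workers. Worker $t$ has a visible value $v_t\in(0,1]$ and a private cost $c_t\ge0$. The pairs $(v_t,c_t)$ are i.i.d. from an arbitrary unknown distribution. A *price* $p$ is a payment per unit of value. Offered $p$, the worker delivers $y_t(p)=v_t\mathbf 1\{c_t\le pv_t\}$ and is paid $p\,y_t(p)$. Payments must total at most $B$ with certainty. We write $U(B)$ for the expected total value that a mechanism obtains. The model of [20] has *unit values*, $v_t=1$.

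**The cost curve.** Let $F(p)=\mathbb E\,y_t(p)$, and let $s(p)=pF(p)$ be the expected payment per offer. For a spending rate $\beta>0$, define

$$p^*(\beta)=\sup\{p:s(p)\le\beta\},\qquad q(\beta)=\frac{\beta}{p^*(\beta)}=\sup_p\min\Big\{F(p),\frac\beta p\Big\}.$$

Since $F$ is nondecreasing,

$$s(\gamma p)\ge\gamma s(p)\qquad\text{for }\gamma\ge1.\tag{1}$$

Both $p^*$ and $q$ are nondecreasing, and their product is $\beta$. Hence $\ln p^*$ and $\ln q$ are 1-Lipschitz functions of $\ln\beta$.

**Optimal benchmarks.** Put $b=B/N$. The benchmark of [20] is $U^*(B)=Nq(b)=B/p^*(b)$. We also consider two others.

- The best fixed price in hindsight has value at most $\widehat U(B)=\mathbb E\sup_p\min\{\sum_ty_t(p),B/p\}$.
- For unit values, $U^{\rm opt}(B)$ is the best expected value of a Bayesian incentive compatible, interim individually rational auction. This auction knows the distribution, sees all bids at once, and needs to meet the budget only in expectation.

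A distribution is *regular* if $q$ is concave. For unit values and a positive density on an interval, this is Myerson's condition that $c+F(c)/F'(c)$ be nondecreasing [16].

**Regret.** The regret is $R(B)=U^*(B)-U(B)$. A budget is *$\delta$-smoothed* if $\ln B$ is uniform on some interval of length $\delta\in(0,1]$, independently of the workers. The mechanism is told $B$, but not the interval. For irregular distributions $R(B)$ can be negative, because mixing prices can beat every fixed price. The expectation $\mathbb E_BR(B)$ counts such gains.

## 4. MECHANISMS

We first explain the ideas. We then describe a subroutine that spends at a given rate, build BP-Walk from it, and state the guarantees.

### 4.1 Methodology

**A walk on prices.** Fix a step $\alpha$, a target rate $\beta$, and prices $p_i=e^{\alpha i}$, $i\in\mathbb Z$, up to a ceiling $P$. After buying value $y$ at price $p_i$, move down with probability $\kappa(p_iy+\beta)$ and up with probability $2\kappa\beta$, where $\kappa=1/(4P)$. Upward moves at the ceiling are ignored. The stationary distribution $\pi$ satisfies

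$$2\beta\,\pi(i-1)=(s(p_i)+\beta)\,\pi(i).\tag{2}$$

Let $Q_\alpha(\beta)=\mathbb E_\pi F(p_i)$, suppressing the dependence on $P$. At a single $\beta$, the relative loss of $Q_\alpha(\beta)$ against $q(\beta)$ is $O(\sqrt\alpha)$. On average over $\beta$, we will see that it is $O(\alpha\ln(1/\alpha))$.

**Removing the transients.** A small step makes the walk slow. We therefore halve the step repeatedly while learning the price, and double it repeatedly as the end approaches. An ordinary burn-in at each step would introduce errors that need not cancel across budgets. Instead, we run the walk in complete excursions from one state. A randomized stopping rule makes the expected number of offers exactly the number planned.

**Steering.** Actual use of workers and money deviates from the plan. At each step size we therefore run two walks, with targets slightly above and below $b$. Their planned lengths depend *linearly* on the accumulated deviations. These have essentially zero mean, so the corrections do not affect the expected value.

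**Additional notation.** Let $L=A\ln N$, where $A$ is a sufficiently large absolute constant. Let $\alpha_0$ be the largest power of $1/2$ that is at most $1/L$, and let $K=\lceil L^3\rceil$. The quantity $\nu$ computed in Mechanism 2 estimates $1/q(b)$ within a constant factor.

### 4.2 Run for a given spending rate

Mechanism 1 takes a step $\alpha$, a target $\beta$, a planned length $m$, and an estimate $x$ of $\ln p^*(\beta)$. Every offer goes to a new worker.

---
**Mechanism 1: Run$(\alpha,\beta,m,x)$**

1. Set $i_0=\lfloor x/\alpha\rfloor-1$ and $\bar T=\lceil L\nu/\alpha\rceil$.
2. Round $m/\bar T$ randomly to an adjacent integer $r$, so that $\mathbb Er=m/\bar T$.
3. Repeat until $r$ tokens have been collected:
   - Start the walk at $i_0$. Make offers and moves until it is at $i_0$ again or $\bar T$ offers have been made. Let $T\ge1$ be the number of offers in this *excursion*.
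   - Collect a token with probability $T/\bar T$.
4. **Output** the number of offers $\tau$, the total payment $\sigma$, and the logarithm of a median of the offered prices, chosen among those prices.

---

### 4.3 BP-Walk for the posted price model

---
**Mechanism 2: BP-Walk$(N,B)$**

1. **Scan.** Go through the prices $p=e^{\alpha_0i}\ge b$ in increasing order, offering each to $\lfloor Kp/b\rfloor$ workers. Stop as soon as the value bought at one price reaches $K$. Call that price $\hat p$.
2. Set $P=e^{\lceil\ln\hat p\rceil+3}$, $\ \nu=P/e^{\lfloor\ln b\rfloor}$, $\ N'=N-2L^4\nu$ and $x=\ln\hat p-2\alpha_0$.
3. **Schedule.** Let $J\ge0$ be the largest integer with $(3\cdot2^J-2)L^2\nu/\alpha_0\le N'$. Halt if there is none. For $0\le j\le2J$ set
$$\alpha_j=\alpha_02^{-\min\{j,\,2J-j\}},\quad h_j=\sqrt{\alpha_j},\quad\beta_j^\pm=b(1\pm h_j),\quad m_j=\lambda/\alpha_j,$$
with $\lambda$ chosen so that $\sum_jm_j=N'$.
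4. Set $D=S=0$. For $j=0,\dots,2J$:
   - Set $m^\pm=\frac12\big(m_j+D\pm S/(bh_j)\big)$. Halt unless both lie in $[m_j/4,m_j]$.
   - $(\tau^+,\sigma^+,x)\leftarrow$ Run$(\alpha_j,\beta_j^+,m^+,x)$.
   - $(\tau^-,\sigma^-,x)\leftarrow$ Run$(\alpha_j,\beta_j^-,m^-,x)$.
   - $D\leftarrow D+m_j-\tau^+-\tau^-$ and $S\leftarrow S+b(\tau^++\tau^-)-\sigma^+-\sigma^-$.

At any time, halt if no worker remains or the next price exceeds the remaining budget.

---

By the maximality of $J$, we have $L^2\nu\le\lambda\le4L^2\nu$. The ceiling $P$ lies on every grid, because each $1/\alpha_j$ is an integer. The halting rule makes the mechanism budget feasible. It is truthful because each worker receives at most one offer, computed without any report from her.

### 4.4 Performance Analysis

**Components of the regret.** Given $b$ and $P$, define

$$\Phi(b,P)=\underbrace{2L^4\nu\,q(b)}_{\text{Reserve}}+\underbrace{\sum_jm_j\Big(q(b)-\frac{q(\beta_j^+)+q(\beta_j^-)}2\Big)}_{\text{Steering}}+\underbrace{\sum_{j,\pm}\frac{m_j}2\big(q(\beta_j^\pm)-Q_{\alpha_j}(\beta_j^\pm)\big)}_{\text{Wandering}}.$$

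If no schedule exists, put $\Phi(b,P)=Nq(b)$.

**Lemma 1.** *If $q(b)\ge1/N$, then $R(B)\le\mathbb E\,\Phi(b,P)+O(1)$. Here $P$ comes from a scan that is allowed to finish regardless of resources.*

The proof is in Appendix A.4. The next lemma controls the wandering component and is the heart of the analysis.

**Lemma 2.** *Let $\alpha\le\alpha_0$ be a power of $1/2$, let $\beta_1<\beta_2$, and fix a ceiling $P\ge3p^*(\beta_2)$. For every cost curve,*

$$\int_{\beta_1}^{\beta_2}\big(q(\beta)-Q_\alpha(\beta)\big)\frac{d\beta}\beta\le\alpha\,q(\beta_2)\Big(10\ln\frac{\beta_2}{\beta_1}+2\ln\frac{18}{\sqrt\alpha}\Big).$$

The proof is in Appendix A.1. Since $m_j\alpha_j=\lambda$, each of the $O(\ln N)$ levels contributes only a polylogarithmic amount.

**Regret bounds for BP-Walk.**

**Theorem 1.** *For every distribution of workers and every $\delta$-smoothed budget, BP-Walk satisfies*

$$\mathbb E_B\,R(B)=O\Big(\frac{\ln^4N}{\delta}\Big),$$

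*with an absolute implied constant.*

**Theorem 2.** *BP-Walk has the following guarantees without smoothing.*

*(a) For every distribution and budget, $R(B)=O\big(\sqrt{U^*(B)}\,\ln N+\ln^4N\big)$.*

*(b) Fix $b$ and a curve $F$ that is twice differentiable at $p^*(b)$. Then $R(bN)=O(\ln^4N)$, with a constant depending on $F$ and $b$.*

**Corollary 1.** *Theorem 1 remains true with $\widehat U$ in place of $U^*$.*

These three statements are proved in Appendix A.5.

**Corollary 2.** *Suppose that values are unit and the distribution is regular. For any $\eta\in(0,1)$, with probability at least $1-\eta$ over a $\delta$-smoothed budget,*

$$U(B)\ge U^{\rm opt}(B)-O\Big(\frac{\ln^4N}{\delta\eta}\Big).$$

*Proof.* We use the ex ante relaxation, as in [5]. By Myerson's payment identity [16], each worker in an auction effectively faces a lottery over posted prices. At price $p$ she is hired with some probability $z\le F(p)$, and is paid at least $pz$ in expectation. We have $z\le q(pz)$, where $q(0)=q(0+)$. Jensen's inequality gives $U^{\rm opt}\le U^*$. BP-Walk is itself a feasible auction, so $0\le U^{\rm opt}-U\le R$. Now apply Theorem 1 and Markov's inequality. ∎

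**Corollary 3.** *Let BP-Walk measure money in a unit $e^u$, with $u$ uniform on $[0,1]$. Fix $B$, and multiply all costs by one unknown factor whose logarithm is uniform on an interval of length $\delta\le1$. The expected regret, against a benchmark that knows the factor, is $O(\ln^4N/\delta)$.*

*Proof.* Mechanism 2 is unchanged when all sums of money are multiplied by $e$. With the random unit, it is unchanged in distribution under every rescaling. Multiplying the costs by a factor is then equivalent to dividing the budget by that factor. Theorem 1 holds for each $u$, and hence for the mixture. ∎

## 5. LOWER BOUNDS

We next show that the qualifications in these results are needed. An *online* mechanism fixes each price before learning the current worker's cost, but may learn that cost afterwards. This includes the bidding model of [20].

**Theorem 3.** *The following hold for unit values and large $N$.*

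*(a) Let costs be 1 or 2 with equal probability. Every individually rational, budget feasible mechanism has $R(N/2)=\Omega(\sqrt N)$. For a $\delta$-smoothed budget with upper endpoint $N/2$, it has $\mathbb E_BR(B)=\Omega(\min\{\sqrt N,1/\delta\})$.*

*(b) Let costs be uniform on $[0,1]$. Every online mechanism, even one that knows this, has $R(B)=\Omega(\ln N)$ for all $B\in[N/16,N/4]$.*

*(c) For every online mechanism that is not told the distribution, there is a distribution on $\{1,2,3\}$ for which $U^{\rm opt}(B)-U(B)$ has mean $\Omega(\sqrt N)$ when $B$ is log-uniform on $[3N/2,2N]$.*

The proof is in Appendix A.6. By (a), smoothing is necessary, and Theorems 1 and 2(a) together have the right dependence on $\delta$ up to logarithmic factors. By (b), the smoothed regret cannot be bounded by a constant. By (c), Corollary 2 does not extend to all distributions.

## 6. CONCLUSIONS AND FUTURE WORK

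Once a single scalar is perturbed, learning the price from acceptances alone costs polylogarithmically many tasks, whatever the cost curve. This supplies a valid form of the logarithmic guarantee sought in [20], without a discretization loss or a known support.

The optimal power of the logarithm lies between 1 and 4, and we have not determined it. The constants in our proof are far too large to give useful guarantees at practical sizes, and we have run no experiments. Our use of excursions relies on i.i.d. arrivals. It remains open whether the result holds for a fixed set of workers arriving in random order.

# APPENDIX

## A. PROOFS

Throughout, $c$ and $C$ are positive absolute constants that do not depend on $A$. A quantity is *negligible* if it is at most $CN^Ce^{-cL}$. We choose $A$ so large that each negligible quantity below is at most $\varepsilon=N^{-20}$.

### A.1 The stationary distribution

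Fix $\alpha\le\alpha_0$, $\beta$, and a ceiling $P=p_{\bar\imath}\ge3p^*(\beta)$. Put

$$\rho_i=\frac{s(p_i)+\beta}{2\beta}.$$

This sequence is nondecreasing, and $\pi(i-1)=\rho_i\pi(i)$ by (2). Let $i^*$ be the largest $i$ with $s(p_i)\le\beta$. Then $i^*$ is a mode of $\pi$, and $p_{i^*}\le p^*(\beta)\le p_{i^*+1}$. Define $w(i)=\pi(i)/\pi(i^*)$ and $Z=\sum_iw(i)$.

**Lemma 3.**

*(a) We have $w(i)\le2e^{-\sqrt\alpha|i-i^*|/4}$, $\ 1\le Z\le18/\sqrt\alpha$, $\ \mathbb E_\pi(i-i^*)^2\le C/\alpha$, and $\pi(\bar\imath)\le e^{-1/(8\alpha)}$.*

*(b) $\mathbb E_\pi s(p_i)=\beta(1-2\pi(\bar\imath))$.*

*(c) If $i\ge k$, then $\pi(\ge i)\le\pi(i)/\pi(k)$. If $i\le k$, then $\pi(\le i)\le\pi(i)/\pi(k)$.*

*Proof.* Number the steps away from $i^*$ by $l=0,1,\dots$. By (1), step $l$ multiplies $w$ by

$$\frac1{\rho_{i^*+1+l}}\le\frac2{1+e^{\alpha l}}\le e^{-\alpha l/2}\quad\text{going up},\qquad\rho_{i^*-l}\le\frac{1+e^{-\alpha l}}2\le e^{-\min\{\alpha l,1\}/4}\quad\text{going down}.$$

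All factors are at most 1, and those with $l\ge d=\lceil\alpha^{-1/2}\rceil$ are at most $e^{-\sqrt\alpha/4}$. This bounds $w$, and summing bounds $Z$. At distance $d$ from $i^*$, unimodality gives $\pi\le1/d$. The geometric decay beyond that distance gives the second moment. Finally, $n=\bar\imath-i^*\ge1/\alpha$, so $w(\bar\imath)\le e^{-\alpha n(n-1)/4}\le e^{-1/(8\alpha)}$.

Summing (2) over $i\le\bar\imath$ proves (b). Since $\rho_i$ is nondecreasing, $\pi(\ge i)/\pi(i)$ is nonincreasing in $i$ and $\pi(\le i)/\pi(i)$ is nondecreasing. This proves (c). ∎

**Proof of Lemma 2.** Write $q=q(\beta)$. Dividing (2) by $p_i$ and summing gives

$$Q_\alpha(\beta)=(2e^{-\alpha}-1)\,\mathbb E_\pi\frac\beta{p_i}-2e^{-\alpha}\frac\beta P\,\pi(\bar\imath).$$

The expectation is finite because $\rho_i\to1/2$ as $i\to-\infty$. The subtracted term is at most $qe^{-1/(8\alpha)}\le8\alpha q$. Also $\beta/p_i\ge qe^{-\alpha(i-i^*)}\ge q(1-\alpha(i-i^*))$. Therefore

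$$q-Q_\alpha(\beta)\le10\alpha q+(1-2\alpha)\,\alpha q\,\mathbb E_\pi(i-i^*).\tag{3}$$

Now vary $\theta=\ln\beta$. The index $i^*$ changes finitely often on the interval, and $Z=1/\max_i\pi(i)$ is continuous at these changes. Between them, $\partial_\theta\ln\rho_k=-s(p_k)/(s(p_k)+\beta)$. The fraction $s(p_k)/(s(p_k)+\beta)$ exceeds $1/2$ exactly when $k>i^*$. Hence

$$\partial_\theta\ln w(i)=\sum_{i^*<k\le i}\frac{s(p_k)}{s(p_k)+\beta}-\sum_{i<k\le i^*}\frac{s(p_k)}{s(p_k)+\beta}\ \ge\ \frac{i-i^*}2 .$$

This derivative has absolute value at most $|i-i^*|$, so Lemma 3(a) lets us differentiate $Z$ term by term. We obtain

$$\mathbb E_\pi(i-i^*)\le2\,\partial_\theta\ln Z.\tag{4}$$

Since $q$ is nondecreasing and $\ln Z\ge0$, integration by parts gives

$$\int q\,d\ln Z=\big[q\ln Z\big]-\int\ln Z\,dq\le q(\beta_2)\ln\frac{18}{\sqrt\alpha}.$$

Substitute (4) into (3) and integrate over $\theta$. ∎

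### A.2 Starting points

An excursion is short only if its starting state is likely under $\pi$. We show that this property passes from one run to the next. Define

$$x_\beta=\ln p^*(\beta),\qquad g_\beta(z)=\ln\frac{s(e^z)+\beta}{2\beta},\qquad H_\beta(x)=\int_{x_\beta}^xg_\beta(z)\,dz.$$

The function $g_\beta$ is nondecreasing, is at least $-1$, and changes sign at $x_\beta$. Thus $H_\beta\ge0$. Call $x$ *accurate for $(\alpha,\beta)$* if $H_\beta(x)\le3\alpha$ and $|x-x_\beta|\le10\sqrt\alpha$.

**Lemma 4.**

*(a) If $w(i)\ge1/4$, then $\alpha i$ is accurate for $(\alpha,\beta)$.*

*(b) Let $x\le\ln P$ be accurate for $(\alpha,\beta)$. Suppose that $\alpha/2\le\alpha'\le\alpha_0$, $\ |\ln(\beta'/\beta)|\le3\sqrt\alpha$ and $P\ge3p^*(\beta')$. Then $i_0=\lfloor x/\alpha'\rfloor-1$ has $w(i_0)\ge e^{-86}$ in the walk with parameters $(\alpha',\beta')$.*

*Proof.* We first show that

$$H_\beta(\alpha i)-\alpha\le-\alpha\ln w(i)\le H_\beta(\alpha i+\alpha)+\alpha.\tag{5}$$

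- For $i>i^*$, the middle term is $\alpha\sum_{i^*<k\le i}g_\beta(\alpha k)$. By monotonicity it lies between $H_\beta(\alpha i)$ and $H_\beta(\alpha i+\alpha)$.
- For $i<i^*$, it is $\alpha\sum_{i<k\le i^*}|g_\beta(\alpha k)|$. This lies between $H_\beta(\alpha i+\alpha)$ and $H_\beta(\alpha i+\alpha)+\alpha$, and the former is at least $H_\beta(\alpha i)-\alpha$.
- For $i=i^*$, it is zero, and $H_\beta(\alpha i^*)\le\alpha$.

For (a), inequality (5) gives $H_\beta(\alpha i)\le(1+\ln4)\alpha$. Lemma 3(a) gives $|i-i^*|\le9/\sqrt\alpha$, so $|\alpha i-x_\beta|\le10\sqrt\alpha$.

For (b), both $|g_{\beta'}-g_\beta|$ and $|x_{\beta'}-x_\beta|$ are at most $3\sqrt\alpha$. Hence

$$H_{\beta'}(x)\le H_\beta(x)-H_\beta(x_{\beta'})+3\sqrt\alpha\,|x-x_{\beta'}|\le42\alpha\le84\alpha'.$$

The point $\alpha'(i_0+1)$ lies in $(x-\alpha',x]$, and $g_{\beta'}\ge-1$. So $H_{\beta'}$ is at most $85\alpha'$ there. Apply (5). ∎

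### A.3 A single run

A run is *successful* if $|\tau-m|\le m/100$, if $|\sigma-\beta\tau|\le b\sqrt\alpha\,m/100$, and if its output is accurate for $(\alpha,\beta)$. Let $V$ be the value that it buys.

**Lemma 5.** *Consider a run with unlimited workers and money. Suppose that $\alpha\le\alpha_0$, $\ \beta\in[b/2,2b]$, $\ P\ge3p^*(\beta)$, $\ L^2\nu/(4\alpha)\le m\le N$ and $w(i_0)\ge e^{-86}$. Then the run is successful with probability at least $1-\varepsilon$, and*

$$\mathbb E\tau=m,\qquad\mathbb E\tau^2\le Cm^2,\qquad|\mathbb E\sigma-\beta m|\le\varepsilon b,\qquad|\mathbb EV-mQ_\alpha(\beta)|\le\varepsilon.$$

*Proof.* The definitions give $P\le\nu b$, $\ \kappa\beta\ge1/(8\nu)$ and $m/\bar T\ge L/8$. Each of $\nu$, $1/\alpha$ and $\bar T$ is at most $N$. The walk stays in place with probability at least $1/2$.

*Step 1: excursions.* Let $\Gamma=1/\pi(i_0)=Z/w(i_0)\le C/\sqrt\alpha$. Take a finitely supported $f$ with $f_{i_0}=0$. Summation by parts and Lemma 3(c) give

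$$\sum_{i>i_0}\pi(i)f_i^2=\sum_{i>i_0}\pi(\ge i)(f_i^2-f_{i-1}^2)\le2\Gamma\sum_{i>i_0}\pi(i)\,|f_i|\,|f_i-f_{i-1}|.$$

By Cauchy–Schwarz, the left side is at most $4\Gamma^2\sum_{i>i_0}\pi(i)(f_i-f_{i-1})^2$. This is a discrete Hardy inequality, and its mirror image holds below $i_0$.

Every move between adjacent states has probability at least $\kappa\beta$. So the Dirichlet form of $f$ is at least $\gamma\|f\|_\pi^2$, where $\gamma=\kappa\beta/(4\Gamma^2)\ge c\alpha/\nu$. The walk is reversible and lazy, so its kernel killed at $i_0$ has norm at most $1-\gamma$ on $L^2(\pi)$.

Let $T^\circ$ be the return time to $i_0$ without truncation. By reversibility, the stationary walk first visits $i_0$ at time $t$ with probability $\pi(i_0)\Pr(T^\circ>t)$. Summing over $t\ge\bar T$ yields

$$\mathbb E(T^\circ-\bar T)^+\le\Gamma(1-\gamma)^{\bar T-1},$$

which is negligible.

An untruncated excursion makes $\pi(i)/\pi(i_0)$ offers at state $i$ in expectation. Let $\tilde\pi(i)$ be the expected number for a truncated excursion, divided by $\mathbb ET\ge1$. The last display shows that $\tilde\pi$ is at negligible total variation distance from $\pi$.

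Call an excursion *bad* if it fails to return or visits the ceiling. This has probability at most $\mathbb E(T^\circ-\bar T)^++\Gamma\pi(\bar\imath)$, which is negligible because $1/\alpha\ge L$.

*Step 2: expectations.* The excursions, together with their token coins, are i.i.d. Given $r$, their number is a stopping time with mean $r\bar T/\mathbb ET\le2N$. By Wald's identity, and after averaging over $r$, the expected number of offers at state $i$ is exactly $m\tilde\pi(i)$.

This gives the claims about $\mathbb E\tau$ and $\mathbb EV$. It also gives the claim about $\mathbb E\sigma$, by Lemma 3(b) and $s(p_i)\le P\le Nb$. By Wald's identity again, the probability of any bad excursion is negligible.

*Step 3: length.* Let $I$ indicate that an excursion earns a token. For $z<1$,

$$\mathbb E\big[e^{zT/\bar T}(1-z)^I\mid T\big]=e^{zT/\bar T}(1-zT/\bar T)\le1.$$

Optional stopping gives $\mathbb E[e^{z\tau/\bar T}\mid r]\le(1-z)^{-r}$, the moment generating function of a Gamma variable of shape $r$. Hence $\mathbb E\tau^2\le Cm^2$, and $|\tau-r\bar T|\le r\bar T/300$ except with probability $2e^{-cr}$. We have $r\ge L/9$ and $|r\bar T-m|\le8m/L$. So the first condition for success fails with negligible probability.

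*Step 4: payments.* Let $\Delta\in\{-1,0,1\}$ be the move attempted after buying $y$ at price $p$. For real $z$,

$$\mathbb E[e^{z\Delta}\mid p,y]\le\exp\big(\kappa(1-e^{-z})[(2e^z-1)\beta-py]\big).$$

By optional stopping,

$$\mathbb E\exp\Big(z\sum\Delta+\kappa(1-e^{-z})\big[\sigma-(2e^z-1)\beta\tau\big]\Big)\le1.$$

If no excursion is bad, then $\sum\Delta=0$. Apply Markov's inequality at level $e^L$ with $z=\pm\sqrt{\alpha/L}$. Except with negligible probability,

$$|\sigma-\beta\tau|\le C|z|\beta\tau+\frac{CL}{\kappa|z|}\le\frac{Cb\sqrt\alpha\,m}{\sqrt L}.$$

The last step uses $\tau\le2m$, $\ 1/\kappa\le4\nu b$ and $\nu\le4\alpha m/L^2$. For large $A$, this is the second condition.

*Step 5: the median.* Let $\mathcal I$ be either of the two tails in which $w<1/4$. Lemma 3(c) with $k=i^*$ gives $\pi(\mathcal I)<1/4$, so $\tilde\pi(\mathcal I)\le0.3$.

For an excursion with $T_{\mathcal I}$ offers in $\mathcal I$, put $X=(T_{\mathcal I}-0.4T)/\bar T$. Then $|X|\le1$, $\ \mathbb EX\le-0.1\,\mathbb ET/\bar T$ and $\mathbb EX^2\le\mathbb ET/\bar T$. Thus

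$$\mathbb Ee^{X/10}\le1+\mathbb EX/10+\mathbb EX^2/100\le1.$$

So the sum of $X$ over the run reaches a level $a$ with probability at most $e^{-a/10}$. If the median lies in $\mathcal I$ and $\tau\ge m/2$, this sum is at least $0.1\tau/\bar T\ge cL$. Hence, except with negligible probability, the median has $w\ge1/4$. By Lemma 4(a), the output is then accurate. ∎

### A.4 Components of the regret

Call the scan *correct* if $-\alpha_0\le\ln(\hat p/p^*(b))\le2\alpha_0$.

**Lemma 6.** *The scan uses at most $L^4\nu$ workers and at most $bL^4\nu$ money. If $q(b)\ge1/N$, it is correct with probability at least $1-\varepsilon$.*

*Proof.* The scanned prices sum to at most $\hat p/(1-e^{-\alpha_0})\le4L\hat p$. Price $p$ uses at most $Kp/b$ workers and at most $(K+1)p$ money. The first claim follows from $4L(K+1)\hat p\le L^4P\le bL^4\nu$.

Consider the total value that $\lfloor Kp/b\rfloor$ workers would deliver at price $p$. By (1), its mean is at most $Ke^{-\alpha_0}$ when $p\le e^{-\alpha_0}p^*(b)$. Since $p^*(b)\le Nb$, at most $1+2L\ln N$ such prices are scanned. At the first grid price that is at least $e^{\alpha_0}p^*(b)$, the mean is at least $Ke^{\alpha_0}-1$. By the Chernoff bound, each of these totals falls on the wrong side of $K$ with probability at most $e^{-cK\alpha_0^2}\le e^{-cL/4}$. Take a union bound. ∎

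**Proof of Lemma 1.** Put

$$\Psi=Nq(b)-\Phi=\sum_{j,\pm}\frac{m_j}2\,Q_{\alpha_j}(\beta_j^\pm)\in[0,N],$$

with $\Psi=0$ if there is no schedule. By Lemma 6, it suffices to condition on a correct scan for which a schedule exists, and to show that the expected value bought is at least $\Psi-O(1)$.

After a correct scan, $P\ge3p^*(2b)$. The initial $x$ lies in $[x_b-3\alpha_0,x_b]$, so it is accurate for $(\alpha_0,b)$. Consider an idealized process that has unlimited resources and stops after its first unsuccessful run. After level $j$, the definitions give

$$D=\sum_\pm(m^\pm-\tau^\pm),\qquad S=\sum_\pm\big[\pm bh_j(m^\pm-\tau^\pm)+\beta_j^\pm\tau^\pm-\sigma^\pm\big].\tag{6}$$

If both runs succeed, then $|D|\le m_j/50$ and $|S|\le bh_jm_j/25$. We have $m_j\le2m_{j+1}$ and $h_jm_j\le\sqrt2\,h_{j+1}m_{j+1}$. So the next planned lengths lie in $[0.45\,m_{j+1},\,0.55\,m_{j+1}]$.

Consecutive targets differ by a factor of at most $e^{3\sqrt\alpha}$, where $\alpha$ is the earlier step. By Lemma 4(b) and induction, every run that is reached satisfies the hypotheses of Lemma 5, conditionally on the past. There are at most $N$ runs. So the event $G$ that all succeed has probability at least $1-N\varepsilon$.

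On $G$, the runs use at most $N'+m_{2J}$ workers and at most $b(N'+m_{2J})$ money, and $m_{2J}\le8L^3\nu$. Together with the scan, this uses fewer than $N$ workers and leaves at least $b\nu\ge P$ money. Hence the real mechanism agrees with the idealized process on $G$.

For a given run, let $Y$ be any of $\tau-m$, $\ (\sigma-\beta\tau)/b$ and $V-mQ_\alpha(\beta)$. Set $Y=0$ if the run is not reached. Lemma 5 and $\sigma\le Nb\tau$ give $|\mathbb EY|\le\varepsilon$ and $\mathbb EY^2\le CN^4$. By Cauchy–Schwarz,

$$|\mathbb E[Y\mathbf 1_G]|\le\varepsilon+CN^2\sqrt{N\varepsilon}=O(N^{-7}).$$

By (6), $\mathbb E[D\mathbf 1_G]$ and $\mathbb E[S\mathbf 1_G]/b$ are $O(N^{-7})$ at every level. Since $1/h_j\le N$, the linear rule for the planned lengths gives $\mathbb E[m^\pm\mathbf 1_G]=m_j/2+O(N^{-6})$. Summing $\mathbb E[V\mathbf 1_G]$ over all runs gives $\Psi-O(1)$. ∎

### A.5 Regret bounds for BP-Walk

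**Proof of Theorem 1.** Where $q(b)<1/N$, we have $R\le1$. The rest of the window splits into at most two intervals $[b_1,b_2]$, each contained in some $[e^l,e^{l+1}]$ with $l\in\mathbb Z$ and with $q(b_1)\ge1/N$. It suffices to show that $\int_{b_1}^{b_2}R(Nb)\,db/b=O(L^4)$.

Couple the scans for all $b$ by giving each grid price its own infinite sequence of workers. Then $\hat p(b)$ is the least grid price $p$ whose first $\lfloor Kp/b\rfloor$ workers deliver at least $K$. (Prices below $b$ never qualify.) So $\hat p(b)$ is nondecreasing in $b$.

By Lemma 1 and Fubini's theorem, we may bound $\int\Phi(b,P(b))\,db/b$ for fixed sequences. Since $|\Phi|\le N$, Lemma 6 lets us assume that the scan is correct at both $b_1$ and $b_2$. Put $\bar q=q(2b_2)$. Then $P(b)$ takes at most three values, each on an interval, and

$$P(b)\ge3p^*(2b_2),\qquad\nu\bar q\le C.$$

In the interior of each such interval, $\nu$ and all the $\alpha_j$ and $m_j$ are constant. If there is no schedule, then $N\le CL^4\nu$, so $\Phi\le CL^4$. Otherwise $\lambda\bar q\le CL^2$, and we integrate the three components.

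*Reserve.* This is at most $CL^4$ pointwise.

*Steering.* Let $W(\theta)$ be an antiderivative of $q(e^\theta)$. The integral of the bracket at level $j$ is the difference between two values of

$$W(\theta)-\tfrac12W(\theta+\ln(1+h_j))-\tfrac12W(\theta+\ln(1-h_j)).$$

In the relevant range, $W'$ is bounded by $\bar q$ and is $\bar q$-Lipschitz. Also $\ln(1+h_j)+\ln(1-h_j)=O(h_j^2)$. So this expression is $O(\bar qh_j^2)$, and the level contributes $O(m_j\alpha_j\bar q)=O(L^2)$.

*Wandering.* The substitution $\beta=b(1\pm h_j)$ preserves the measure $db/b$. By Lemma 2 and $1/\alpha_j\le N$, the level contributes at most $Cm_j\alpha_j\bar q\ln N=O(L^3)$.

There are $O(\ln N)$ levels, so the total is $O(L^4)$. ∎

**Proof of Theorem 2.** Write $q=q(b)$ and $p^*=p^*(b)$. As above, we may assume that $q\ge1/N$, that the scan is correct, and that a schedule exists. Then $\nu q\le C$, and the reserve is $O(L^4)$.

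(a) Each steering bracket is $O(q\sqrt{\alpha_j})$, by the Lipschitz property of $q$. Each wandering bracket is at most $Cq\sqrt{\alpha_j}$, by (3) and Lemma 3(a). The $m_j$ form two geometric sequences, so

$$\sum_jm_jq\sqrt{\alpha_j}=\sqrt{\lambda q}\,\sum_j\sqrt{m_jq}=O\big(L\sqrt{Nq}\big).$$

(b) Continuity at $p^*$ gives $F(p^*)=q$ and $s(p^*)=b$. Put $a=F'(p^*)/(q+p^*F'(p^*))$. On the bounded range $p\le P\le e^5p^*$, Taylor's theorem gives

$$F(p)=q+a(s(p)-b)+O((p-p^*)^2).$$

For the walk with parameters $(\alpha_j,\beta_j^\pm)$, Lemma 3 gives $\mathbb E_\pi(p_i-p^*)^2=O(\alpha_j)$ and $\mathbb E_\pi s(p_i)=\beta_j^\pm+O(\alpha_j)$. Hence $Q_{\alpha_j}(\beta_j^\pm)=q\pm abh_j+O(\alpha_j)$. The linear terms cancel, so $\Phi=O(L^4)+O(\sum_jm_j\alpha_j)=O(L^4)$. ∎

**Proof of Corollary 1.** Let $[b_1,b_2]$ be the window. Since $q(b)/b=1/p^*(b)=\int_0^\infty p^{-2}\mathbf 1\{s(p)>b\}\,dp$,

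$$\int_{b_1}^{b_2}q(b)\frac{db}b=\int_0^\infty\frac{(s(p)-b_1)^+-(s(p)-b_2)^+}{p^2}\,dp.$$

The same identity holds for the empirical curve $\hat s(p)=\frac pN\sum_ty_t(p)$, which has mean $s(p)$ and variance at most $ps(p)/N$. Applying Jensen's inequality to the term with $b_2$ gives

$$\int(\widehat U-U^*)\frac{dB}B\le N\int_0^\infty\frac{\chi(p)}{p^2}\,dp,\qquad\chi(p)=\mathbb E(\hat s(p)-b_1)^+-(s(p)-b_1)^+.$$

We have $\chi=0$ for $p\le b_1$. Also $\chi=\mathbb E(b_1-\hat s)^+-(b_1-s)^+\le b_1$. Put $z=\ln(p/p^*(b_1))$. By these two facts, the ranges $p\ge Nb_1$ and $|z|\le1/N$ contribute $O(1)$ to the right side.

On the remaining range, the inequality $(a-d)^+\le a^2/d$ for $d>0$, together with (1), gives

$$\chi(p)\le\frac pN\cdot\frac{s(p)}{|s(p)-b_1|}\le\frac pN\Big(1+\frac1{|z|}\Big).$$

Here $z$ lies in an interval of length $\ln N$ and $|z|\ge1/N$, so the contribution is $O(\ln N)$. Thus $\mathbb E_B(\widehat U-U^*)=O(\ln N/\delta)$. ∎

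### A.6 Lower bounds

**Proof of Theorem 3(a).** For $B\le N/2$, we have $U^*(B)=B$. Let $X$ be the number of workers of cost 1. Every other worker must be paid at least 2 if hired, so at most $B-(B-X)^+/2$ workers are hired. Hence $R(B)\ge\mathbb E(B-X)^+/2\ge0$. By the central limit theorem, this is $\Omega(\sqrt N)$ for $B\in[N/2-\sqrt N,N/2]$. Averaging gives the second claim. ∎

**Proof of Theorem 3(b).** Here $p^*=q=\sqrt b\in[1/4,1/2]$. Let $p_t$ be the price offered to worker $t$. We may assume that $p_t\le1$, with $p_t=0$ after halting. Include the mechanism's coins in the initial information, so that $p_t$ is determined by the past.

Let $\ell\ge0$ be the unspent budget. From $U=\mathbb E\sum p_t$ and $\mathbb E\ell=Nb-\mathbb E\sum p_t^2$, we get

$$\mathbb E\sum_t(p_t-p^*)^2+\mathbb E\ell=2p^*R\le R.\tag{7}$$

The variables $\xi_t=p_t(y_t-p_t)$ are martingale differences with conditional variances $\omega_t=p_t^3(1-p_t)\le1/8$. Define

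$$M_t=\sum_{k\le t}a_k\xi_k,\qquad a_t=\frac{\mathbf 1\{|M_{t-1}|\le1\}}{N-t+1}.$$

Then $|M_t|\le2$ and $\mathbb EM_{t-1}^2\le1/(8(N-t+1))$. In particular, $\Pr(|M_{t-1}|\le1)\ge7/8$.

Multiply the identity $\sum\xi_t=-\sum(p_t^2-b)-\ell$ by $M_N$ and take expectations. With $\mathcal H=\sum_{k\le N}1/k$, Cauchy–Schwarz and (7) give

$$\mathbb E\sum_ta_t\omega_t=-\sum_t\mathbb E[(p_t^2-b)M_{t-1}]-\mathbb E[\ell M_N]\le\sqrt{R\mathcal H}+2R.$$

Since $\omega_t\ge c-C(p_t-p^*)^2$, the left side is at least $c\mathcal H-CR$, after adjusting $c$. Hence $R=\Omega(\mathcal H)$. ∎

**Proof of Theorem 3(c).** Define two curves by $F_\pm(1)=1/3$, $\ F_\pm(2)=1/2\pm\zeta$ and $F_\pm(3)=1$. One cost sample has KL divergence $O(\zeta^2)$ between them. For $\zeta=c/\sqrt N$ with small $c$, the two laws of all $N$ costs are therefore within total variation distance $1/2$.

Fix $B\in[3N/2,2N]$. Let $n_1$ count the workers offered less than 2 or nothing, and let $n_2$ count the offers in $[2,3)$. Higher offers are always accepted, so $n_1+n_2\ge N/3$. For every $\mu\ge0$, budget feasibility gives

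$$U\le\mu B+\mathbb E\sum_tF(p_t)(1-\mu p_t).$$

Under $F_-$, take $\mu=1/4$. Prices 1 and 3 maximize $F(p)(1-\mu p)$, and a lottery over them spends exactly $B$ in expectation. Prices in $[2,3)$ fall short of the maximum by at least $\zeta/2$. So $U^{\rm opt}-U\ge(\zeta/2)\,\mathbb E_-n_2$.

Under $F_+$, take $\mu=(1-2\zeta)/(4-4\zeta)$. Now prices 2 and 3 are the maximizers, and again a lottery over them spends exactly $B$ in expectation. Prices below 2 fall short by at least $2\zeta/3$. So $U^{\rm opt}-U\ge(\zeta/2)\,\mathbb E_+n_1$.

The two laws overlap in mass at least $1/2$, so $\mathbb E_-n_2+\mathbb E_+n_1\ge N/6$. The two losses therefore sum to $\Omega(\sqrt N)$ at every $B$ in the window, and one of them has mean $\Omega(\sqrt N)$. ∎

## B. REFERENCES

[1] N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. In *FOCS*, 2014.

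[2] M. Babaioff, S. Dughmi, R. Kleinberg, and A. Slivkins. Dynamic pricing with limited supply. In *EC*, 2012.

[3] A. Badanidiyuru, R. Kleinberg, and Y. Singer. Learning on a budget: Posted price mechanisms for online procurement. In *EC*, 2012.

[4] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013. Full version arXiv:1305.2545.

[5] E. Balkanski and J. D. Hartline. Bayesian budget feasibility with posted pricing. In *WWW*, 2016.

[6] O. Besbes and A. Zeevi. Dynamic pricing without knowing the demand function: Risk bounds and near-optimal algorithms. *Operations Research*, 2009.

[7] A. Charalampopoulos, D. Fotakis, P. Patsilinakos, and T. Tolias. A competitive posted-price mechanism for online budget-feasible auctions. arXiv:2502.18265, 2025.

[8] A. Charalampopoulos, D. Fotakis, and T. Tolias. Repeated descent: A framework for online budget-feasible auctions. arXiv:2606.01142, 2026.

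[9] N. Chen and G. Gallego. A primal-dual learning algorithm for personalized dynamic pricing with an inventory constraint. arXiv:1812.09234, 2018.

[10] M. A. Crane and D. L. Iglehart. Simulating stable stochastic systems, II: Markov chains. *Journal of the ACM*, 1974.

[11] C. Derman. Non-parametric up-and-down experimentation. *Annals of Mathematical Statistics*, 1957.

[12] S. D. Durham and N. Flournoy. Random walks for quantile estimation. In *Statistical Decision Theory and Related Topics V*, 1994.

[13] Z. Hu and J. Zhang. Optimal posted-price mechanism in microtask crowdsourcing. In *IJCAI*, pages 228–234, 2017.

[14] S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 2014.

[15] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Annals of Statistics*, 1979.

[16] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

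[17] A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. In *ITCS*, 2022.

[18] A. Rubinstein and J. Zhao. Beyond worst-case budget-feasible mechanism design. In *ITCS*, 2023.

[19] Y. Singer. Budget feasible mechanisms. In *FOCS*, 2010.

[20] A. Singla and A. Krause. Truthful incentives in crowdsourcing tasks using regret minimization mechanisms. In *WWW*, 2013.

[21] A. Slivkins and J. W. Vaughan. Online decision making in crowdsourcing markets: Theoretical challenges. arXiv:1308.1746, 2013.

[22] Y. Wang and H. Wang. Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 2022.

[23] Z. Wang, S. Deng, and Y. Ye. Close the gaps: A learning-while-doing algorithm for single-product revenue management problems. *Operations Research*, 2014.
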